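\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Non-negative Sparse Recovery with Optimal Robustness Exponent\\ at Sublogarithmic Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The non-negative least residual can recover all non-negative $S$-sparse vectors of length $N$ from $2S+1$ measurements. For $N\geq16S$, however, every matrix with $M$ rows amplifies noise by at least $\frac13(N/S)^{S/(4M)}$. It is shown that this bound is sharp up to absolute constants, in front and in the exponent, whenever $M\geq cS(\ln\ln(N/S))^9$. The error is measured in the $\ell_1$-norm. The residual is measured in a norm adapted to the matrix, or in the Euclidean norm at the unavoidable cost of a factor $\sqrt S$. The same order is obtained for stability, since the stability constant of any matrix differs from its best noise amplification by at most one. The matrices come from a random multiscale construction.
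\end{abstract}

\section{Introduction}
In non-negative compressed sensing a vector $x\in\R^N_+$ with at most $S$ non-zero entries is to be estimated from $y=Ax+e$, where $A\in\R^{M\times N}$. The non-negative least residual does so by minimizing $\|Az-y\|_R$ over $z\in\R^N_+$. This is a convex problem without tuning parameters. In the absence of noise $M=2S+1$ rows are enough \cite{DT,ZJ}, but the known matrices of that size are very sensitive to noise. If $M$ is a large multiple of $S\ln(N/S)$, null space properties give robustness that does not deteriorate with $N$ \cite{KJ}.

Zarucha and Jung \cite{ZJ} introduced the complexity constant, the best robustness constant among all normalized matrices, to describe the sampling rates in between. They proved that it decays at least exponentially in
\[
\Xi:=\frac SM\ln\frac NS ,
\]
see \cite[Theorem~5.2]{ZJ}. They also asked whether stability and robustness deteriorate together or independently.

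The closest later work is by Bangachev, Bresler, Kogan and Polyanskiy \cite{BBKP}. Their margin for top-$S$ retrieval is the robustness constant for the $\ell_1$-error and the Euclidean residual. They showed that the packing bound gains a factor $S^{-1/2}$ for this residual, and they gave a Khatri--Rao construction which needs about $S^2/2$ rows or more. As Table~\ref{tab} shows, these constructions remain far from the bound when $S$ is large and $M=o(S\ln(N/S))$.

\begin{table}[ht]
\centering
\caption{Noise Amplification $\kappa/(\sqrt S\,\tau)$ of the Non-negative Least Squares for $N\geq16S$}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
measurements & amplification & source\\\hline
$M=2S+1$ & $\leq N^{cS}$ & \cite[Corollary~1]{BBKP}\\\hline
$M\geq cS^2$ & $\leq cN^{cS/\sqrt M}$ & \cite[Theorem~1.6]{BBKP}\\\hline
$M\geq cS\ln(N/S)$ & $\leq c$ & \cite{KJ,BBKP}\\\hline
$M\geq cS(\ln\ln(N/S))^9$ & $\leq c(N/S)^{cS/M}$ & Theorem~\ref{main}\\\hline
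any $M$, any matrix & $\geq\frac13(N/S)^{S/(4M)}$ & Theorem~\ref{order}, after \cite{ZJ,BBKP}\\\hline
\end{tabular}
\end{table}

In this work the gap is closed, up to the constant in the exponent, for $N\geq16S$ and $M\geq cS(\ln\ln(N/S))^9$. A matrix with columns of length at most one is constructed for which every non-negative least squares estimate $x^\#$ obeys
\begin{equation}\label{guarantee}
\|x^\#-x\|_1\leq c\,e^{c\Xi}\big(\sigma_S(x)+\sqrt S\,\|y-Ax\|_2\big)
\quad\text{for all }x\in\R^N_+,\ y\in\R^M .
\end{equation}
Here $\sigma_S(x)$ is the $\ell_1$-error of best $S$-term approximation, and $c$ is an absolute constant. In particular, no factor that grows with $S$ or $N$ is lost in the exponent. It is further shown that, for non-negative signals and the $\ell_1$-error, stability and robustness are the same property of a matrix once the residual norm is chosen optimally. Smaller sampling rates, including $M\in\mathcal O(S)$ with $N/S\to\infty$, are not covered by the construction.

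The indices are arranged as the leaves of a tree, and the measurements are built in many small steps. Each step either admits slightly larger clusters of non-zero entries or doubles the number of levels that are treated together. A constant loss in dimension per step would not be affordable. Gaussian widths are therefore tracked with their exact leading constants.

Tree coefficients have been used for sparse recovery in \cite{BCDH,IP}, and the division into heavy and light nodes is modelled on \cite{ST}. The width estimates rest on Gordon's inequality \cite{G}. They are in the spirit of the statistical dimension \cite{ALMT} and its behaviour under random maps \cite{ALW}.

\section*{Notation}
Set $[N]:=\{1,\dots,N\}$ and $r_+:=\max\{r,0\}$. The vector $v^-$ has entries $(-v_n)_+$, and $\sigma_S(v)$ is the $\ell_1$-distance from $v$ to the $S$-sparse vectors. A norm without subscript is Euclidean. Gaussian vectors and matrices have independent standard normal entries. The letter $c$ denotes positive absolute constants that may change at each occurrence, while constants with a subscript are fixed. A cone is a non-empty set that is closed under multiplication by non-negative numbers. It need not be convex.

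\section{Robustness and Stability Constants}
Throughout, $F:=\R^N_+$ and $C$ is the set of $S$-sparse vectors in $F$. Thus $F-C$ consists of the vectors with at most $S$ negative entries. The first three constants below are those of \cite{ZJ} for the $\ell_1$-error.

\begin{Definition}
Given $A\in\R^{M\times N}$ and a norm $\|\cdot\|_R$ on $\R^M$, the robustness constant $\tau(A)$ and the normalization constant $\kappa(A)$ are the infimum and the supremum of $\|Av\|_R/\|v\|_1$ over all non-zero $v\in F-C$. The complexity constant is
\[
\tau_\kappa(\|\cdot\|_R):=\sup\{\tau(A):\kappa(A)\leq1\}.
\]
The amplification $\rho(A)$ is the infimum of $\kappa(A)/\tau(A)$ over all norms $\|\cdot\|_R$, and is $\infty$ if $\tau(A)=0$. The stability constant $\beta(A)\in[0,\infty]$ is the infimum of all $\beta\geq0$ such that $\|z-x\|_1\leq\beta\sigma_S(x)$ for all $x,z\in F$ with $Az=Ax$.
\end{Definition}

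Note that $\kappa(A)$ is the largest norm of a column. The first inequality of the next theorem is \cite[Theorem~2.6]{ZJ} without noise. The converse uses the quotient norm, whose role for noisy measurements goes back to \cite{W}.

\begin{Theorem}[Stability equals Robustness]\label{equiv}
Every $A$ obeys $\beta(A)\leq1+\rho(A)$ and $\rho(A)\leq1+\beta(A)$.
\end{Theorem}
\begin{proof}
Let $x,z\in F$ with $Az=Ax$, and let $x'\in C$ be a best $S$-term approximation of $x$. Then $\tau(A)\|z-x'\|_1\leq\|A(x-x')\|_R\leq\kappa(A)\sigma_S(x)$, which gives the first inequality.

Now let $\beta(A)<\infty$. For $k\in\ker A$ the choice $x=k^-$, $z=x+k$ yields $\|k\|_1\leq\beta(A)\sigma_S(k^-)$. Take a norm with $\|y\|_R=\min\{\|w\|_1:Aw=y\}$ on the range of $A$, so that $\kappa(A)\leq1$. Given $v\in F-C$, let $w$ attain this minimum for $y=Av$. Then $k=v-w$ lies in the kernel and $\sigma_S(k^-)\leq\|w\|_1$. Hence $\|v\|_1\leq(1+\beta(A))\|Av\|_R$.
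\end{proof}

\section{Widths of Cones}
Fix an integer $K$. A \emph{grouped space} is a real coordinate space whose coordinates are partitioned into groups of at most $K$ elements. The sum of the Euclidean norms of the groups of $z$ is denoted by $|z|$. The space $\R^b$ is split into $\lceil b/K\rceil$ groups, and a product inherits the groups of its factors. The \emph{width} and the \emph{spread} of a cone $\cC$ are
\[
W(\cC):=\big(\mathbb E f_\cC(g)^2\big)^{1/2}\quad\text{with}\quad f_\cC(g):=\sup_{z\in\cC,\|z\|\leq1}\ip gz,
\qquad \spr(\cC):=\sup_{z\in\cC,\|z\|\leq1}|z|,
\]
where $g$ is Gaussian. The function $f_\cC$ is $1$-Lipschitz. By Gaussian concentration, a $1$-Lipschitz function exceeds its mean, or its median, by more than $r$ with probability at most $e^{-r^2/2}$.

\begin{Lemma}\label{rules}
The following statements are true:
\begin{enumerate}
\item $W^2$ and $\spr^2$ are additive over products. A subspace of dimension $d$ has $W^2=d$.
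\item The width of a union of $m$ cones exceeds their largest width by at most $\sqrt{2\ln m+2}$.
\item Let the space have at most $me^\ell$ groups, where $\ell\geq0$, and let $\omega\in[0,1]$. Let $\cC'$ consist of all $z$ for which some $w\in\cC$ obeys $\|w\|\leq(1+\omega)\|z\|$ and $|z-w|\leq\vartheta\|z\|$. Then $\spr(\cC')\leq2\spr(\cC)+\vartheta$ and
\[
W(\cC')\leq(1+\omega)W(\cC)+\vartheta\big(\sqrt K+\sqrt{2\ell}\big)+5\sqrt m .
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
Statement 1 follows from the Cauchy--Schwarz inequality and its equality case. For Statement 2, the variable $\max_i(f_{\cC_i}-W(\cC_i))_+^2$ exceeds $r$ with probability at most $\min\{1,me^{-r/2}\}$. Its mean is thus at most $2\ln m+2$.

For Statement 3 let $g_i$ be the groups of $g$ and set $\zeta^2:=\sum_i(\|g_i\|-\sqrt K-\sqrt{2\ell})_+^2$. Concentration gives $\mathbb E\zeta^2\leq2m$. If $\|z\|\leq1$, then $\|z-w\|\leq3$ and so
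$\ip g{z-w}\leq\vartheta(\sqrt K+\sqrt{2\ell})+3\zeta$.
This bounds the width. The bound on the spread is the triangle inequality.
\end{proof}

\begin{Theorem}[Gordon \cite{G}]\label{gordon}
Let $G\in\R^{b\times n}$, $g\in\R^n$, $g'\in\R^b$ and $\gamma\in\R$ be independent and Gaussian. For any finite set of unit vectors $z$ and any numbers $\lambda_z$ one has
\[
\mathbb P\big(\|Gz\|+\gamma\geq\lambda_z\text{ for all }z\big)\geq\mathbb P\big(\|g'\|+\ip gz\geq\lambda_z\text{ for all }z\big).
\]
Further, $\mathbb E\sup_{z\in\cC,\|z\|\leq1}\|Gz\|\leq\sqrt b+W(\cC)$ for every cone $\cC$.
\end{Theorem}

The next lemma states that $b$ random equations lower a squared width by about $b$, even when only one factor of a product is observed. It also states that appending a random image of arbitrary weight costs almost nothing.

\begin{Lemma}\label{gauss}
Let $\cZ=\cZ_1\times\cZ_2$ be a product of cones, $\theta\geq1$ and $\omega\in(0,1)$. Let $G$ be Gaussian with $b\geq2$ rows, and set $U:=W(\cZ)+c_0\theta$ with a large absolute constant $c_0$. With probability at least $1-e^{-\theta^2}$ the following statements are true:
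\begin{enumerate}
\item $\|Gz\|\geq(\sqrt b-U)\|z\|$ for all $z\in\cZ$.
\item The first components of all $z\in\cZ$ with $\|Gz\|\leq\omega\sqrt b\|z\|$ form a cone of width at most $(U^2-(1-\omega)^2b)_+^{1/2}+2$.
\item The cone $\{(rz,r'Gz):z\in\cZ,\ r,r'\geq0\}$ has width at most $U$.
\item If the space has at most $e^\ell$ groups, then $\|Gz\|\leq c(\sqrt b+\sqrt K+\sqrt\ell+\theta)|z|$ for all $z$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $H$ be an independent Gaussian matrix with two rows and set $\alpha(z):=\|Hz_1\|/\|z_1\|$. It is first shown that, except with probability $e^{-\theta^2}/10$,
\begin{equation}\label{core}
\alpha(z)^2+\big(\sqrt b-\|Gz\|\big)_+^2\leq(W(\cZ)+c\theta)^2
\quad\text{for all unit vectors }z\in\cZ\text{ with }z_1\neq0 .
\end{equation}
Write $g=(g_1,g_2)$. Apply the last part of Theorem~\ref{gordon} to the three rows formed by $H$ and $g_1$. By concentration, except with probability $e^{-\theta^2}/100$, one has $\|g'\|\geq\sqrt b-c\theta$ and, for all these $z$,
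\[
\alpha(z)^2+\frac{\ip{g_1}{z_1}^2}{\|z_1\|^2}\leq(W(\cZ_1)+c\theta)^2,\qquad
-\ip{g_2}{z_2}\leq(W(\cZ_2)+c\theta)\|z_2\| .
\]
With $V:=W(\cZ)+c\theta$ it follows that $\alpha(z)\leq V$ and $-\ip gz\leq(V^2-\alpha(z)^2)^{1/2}$. Now apply Theorem~\ref{gordon} conditionally on $H$ with
$\lambda_z=\sqrt b-c\theta-(V^2-\alpha(z)^2)_+^{1/2}$.
By continuity it extends from finite sets to all these $z$. After also excluding the event $\gamma>c\theta$ one gets
$\sqrt b-\|Gz\|\leq(V^2-\alpha(z)^2)^{1/2}+c\theta$, and \eqref{core} follows.

Statement 1 is \eqref{core} for the product $\cZ\times\{0\}$. For Statement 2 use the first row of $H$ as the Gaussian vector in the definition of the width. By Markov's inequality, for all $G$ outside a set of probability $e^{-\theta^2}/5$, \eqref{core} holds with conditional probability at least $1/2$. This bounds the median of $f$, and the width exceeds the median by at most $2$.

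For Statement 3 let $(g,g')$ be the Gaussian vector in the definition of the width. Conditionally on $g'$, rotate $\R^b$ so that $g'$ points along the first axis. For a unit vector $z$ let $\alpha_1$ be the first entry of $Gz$ and $\alpha_2$ the norm of the other entries. The Cauchy--Schwarz inequality gives
\[
f(g,g')^2\leq\sup_z\Big(\ip gz^2+\|g'\|^2\frac{\alpha_1^2}{\alpha_1^2+\alpha_2^2}\Big),
\]
where $0/0:=0$. Moreover,
\[
(b-1)\frac{\alpha_1^2}{\alpha_1^2+\alpha_2^2}\leq\alpha_1^2+\big(\sqrt{b-1}-\alpha_2\big)_+^2 .
\]
This is clear for $\alpha_2\geq\sqrt{b-1}$. Otherwise it holds because the left side is the squared distance from $(0,\sqrt{b-1})$ to the line spanned by $(\alpha_1,\alpha_2)$. Apply \eqref{core} for $\cZ\times\{0\}$ to the last $b-1$ rows of $G$, with $H$ formed by $g$ and the first row. Together with $\|g'\|\leq\sqrt{b-1}+c\theta$ this gives $f\leq W(\cZ)+c\theta$, and the median argument applies again.

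Statement 4 follows by bounding the operator norm of $G$ on each group and taking a union bound.
\end{proof}

\section{Measurement Schemes on Trees}
In this section $h=2^J$ with $J\geq1$, and $K\geq\max\{40,J^9\}$. Let $e_1,\dots,e_B$ be a maximal family of unit vectors in $\R^{K-1}$ with pairwise inner products at most $1/2$. The standard estimates for spherical caps and packings give $e^{K/10}\leq B\leq3^K$.

The words over $[B]$ of length $l\leq h$ are the \emph{nodes} of level $l$ of a tree with leaf set $[B]^h$. Let $v$ be a real vector indexed by the leaves and let $T$ be a set of leaves. For a node $Q$ let $v|_Q$ be the restriction of $v$ to the leaves below $Q$. Let $n(Q)$ be \emph{twice} the number of these leaves that lie in $T$, and let $\eta_Q$ be the sum of $v^-$ over those that do not.

Given a divisor $L$ of $h$, called the \emph{window length}, only levels divisible by $L$ are used. The \emph{children} of $Q$ are then its descendants $L$ levels below. Given an integer \emph{threshold} $t\geq1$, a node is \emph{heavy} if $n(Q)>t$ and \emph{light} otherwise. The \emph{load} of a heavy node is
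\[
\nu(Q):=n(Q)-t-\sum_{P\text{ child of }Q}(n(P)-t)_++\pi(Q).
\]
The \emph{surcharge} $\pi(Q)$ is a non-negative integer depending on $T$, and is zero unless stated otherwise. A heavy node with $k\geq1$ heavy children has load at least $(k-1)t$. One without heavy children has load at least $1$.

\begin{Definition}
Let $\phi,\Gamma\geq1$. A scheme with parameters $(L,t,\phi,\Gamma)$ consists of the following objects, none of which depends on $v$ or $T$:
\begin{itemize}
\item For each node, three linear maps of $v|_Q$. Their values are the state $p_Q$ and the output $u_Q$, which lie in two fixed grouped spaces, and a number $q_Q$. At leaves $u_Q$ and $q_Q$ vanish.
\item For each level $l$, a number $\lambda_l\geq0$ and cones $\cC_{l,\nu}$, $\nu=0,1,2,\dots$, in the output space with $W(\cC_{l,\nu})\leq\sqrt{K\phi\nu}$ and $\spr(\cC_{l,\nu})\leq\Gamma\sqrt\nu$.
\end{itemize}
For $Q$ of level $l$ set $Y_Q:=|p_Q|+\lambda_l\eta_Q$. The following conditions are required for all $v$, $T$ and $Q$:
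\begin{enumerate}
\item[(A)] $\sum_{P\text{ child of }Q}Y_P\leq|u_Q|+Y_Q$.
\item[(B)] If $|u_Q|+|q_Q|>Y_Q$, then $Q$ is heavy. In that case $|u_Q|\leq q_Q$ if $\nu(Q)=0$, and $u_Q\in\cC_{l,\nu(Q)}$ if $\nu(Q)\geq1$.
\end{enumerate}
\end{Definition}

Thus the state of a light node controls everything below it. Along an unbranched piece of a heavy path, the output is controlled by the state and one non-negative number. At the remaining nodes it has about $K\phi$ degrees of freedom per unit of load.

\emph{Damping by $\epsilon$} means multiplying $p_Q,u_Q,q_Q$ and $\lambda_l$ on each level $l$ by $\epsilon^{l/L}$. This preserves (B) and improves (A) by the factor $\epsilon$.

\subsection{The Initial Scheme}
The first scheme is a discrete form of the lifting of points to a paraboloid.

\begin{Proposition}\label{initial}
There is a scheme with $L=t=1$, $\phi,\Gamma\leq c$ and state space $\R^K$.
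\end{Proposition}
\begin{proof}
For a leaf $x$ below a node $Q$ of level $l$ set $\psi_Q(x):=\sum_{i=1}^{h-l}16^{1-i}e_{x_{l+i}}$, so that $\|\psi_Q(x)\|\leq16/15$. Define
\[
d_Q=(m_Q,f_Q):=\sum_{x\text{ below }Q}v_x\,(1,\psi_Q(x)),\qquad
u_Q:=(d_{Qi})_{i\in[B]},\qquad r_Q:=\sum_{i\in[B]}\ip{e_i}{f_{Qi}} .
\]
Set $p_Q:=10^5d_Q$, $q_Q:=20r_Q$ and $\lambda_l:=10^5$. Write $E:=\|d_Q\|+\eta_Q$. Since $|r_Q|\leq|u_Q|$, the hypothesis of (B) implies $E<|u_Q|/2000$.

Let $Q$ have $k$ heavy children, and let $V$ be the $\ell_1$-norm of $v$ below the light children. These contain no leaf of $T$. Hence $V\leq\sum_{Qi\text{ heavy}}\|d_{Qi}\|+2E$, and
\[
|u_Q|\leq\sum_{Qi\text{ heavy}}\|d_{Qi}\|+2V\leq3\sqrt k\,\|u_Q\|+4E .
\]
This excludes $k=0$, so $Q$ is heavy with load $k-1$. For $k\geq2$ it places $u_Q$ in $\cC_{l,\nu}:=\{u:|u|\leq9\sqrt\nu\|u\|\}$ with $\nu=k-1$. By Lemma~\ref{rules}(3) for the zero cone, this cone has width at most $c\sqrt{K\nu}$.

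If $Qj$ is the only heavy child, the identity $f_Q=\sum_i(m_{Qi}e_i+f_{Qi}/16)$ gives
\[
\frac{r_Q}{16}=\ip{e_j}{f_Q}-m_Q+\sum_{i\neq j}\ \sum_{x\text{ below }Qi}v_x\Big(1-\ip{e_i}{e_j}+\frac{\ip{e_i-e_j}{\psi_{Qi}(x)}}{16}\Big).
\]
Each bracket lies in $[1/3,3]$, so $r_Q/16\geq V/3-4E$. One also has $|m_{Qj}|\leq V+E$ and, by the same identity, $\|f_{Qj}\|\leq48(V+E)$. It follows that $|u_Q|\leq51(V+E)\leq\frac{153}{16}r_Q+663E$, and hence $|u_Q|\leq q_Q$. This proves (B). Damping by $10^{-5}$ gives (A).
\end{proof}

\subsection{Preparation of a Step}
Each step starts from a scheme and an accuracy $\omega\in(0,1/2]$. The letter $\mu$ stands for $(t\phi\Gamma/\omega)^c$, where $c$ may change at each occurrence. It is assumed that
\begin{equation}\label{standing}
\ln(h/\omega)\leq c\omega^2K,\qquad L\leq c\omega^3t,\qquad t\leq h^2,
\end{equation}
and that the output space has at most $e^{\mu K}$ groups. Set $\delta:=(t\phi\Gamma/\omega)^{-c_1}$, with $c_1$ so large that $\mu\delta\leq\omega/4$ for each of the finitely many occurrences of $\mu$ below. Neither these occurrences nor the constants in the statements of this section depend on $c_1$.

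In each step Lemma~\ref{gauss} is applied to at most $(h/\omega)^c$ cones with $\theta=c\sqrt{\ln(h/\omega)}\leq c\omega\sqrt K$. A single matrix $G$ then serves all of them.

At the beginning of a step, multiply all $p_Q$ and $\lambda_l$ by $\delta^{-2}$ and damp by $\delta^4$. Then set $a_Q:=\delta^{-2}q_Q$ and $s_Q:=(u_Q,a_Q)$. A truncation $\hat s_Q=(\hat u_Q,\hat a_Q)$ is defined as follows. If $|s_Q|\leq Y_Q$, set $\hat s_Q:=0$. Otherwise (B) applies to the original scheme, and one sets $\hat s_Q:=s_Q$ if $\nu(Q)\geq1$ and $\hat s_Q:=(0,a_Q)$ if $\nu(Q)=0$. Conditions (A) and (B) turn into
\begin{equation}\label{prepared}
\sum_{P\text{ child of }Q}Y_P\leq\delta^2(|s_Q|+Y_Q),\qquad |s_Q-\hat s_Q|\leq Y_Q+\delta^2|s_Q| .
\end{equation}
The vector $\hat s_Q$ arises from $s_Q$ by setting groups to zero. It vanishes at light nodes and lies in $\cC_{l,\nu(Q)}\times\R$ at heavy nodes. If $\nu(Q)=0$, then $\hat u_Q=0$ and $\hat a_Q\geq0$.

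\begin{Lemma}\label{absorb}
Let $\nu\geq1$, and let $\cE$ be a cone in a space with at most $e^{\mu K}$ groups such that
\begin{equation}\label{target}
W(\cE)\leq(1+c\omega)\sqrt{K\phi\nu},\qquad\spr(\cE)\leq ct\phi\Gamma\sqrt\nu .
\end{equation}
Consider all $u$ for which some $w\in\cE$ obeys $|u-w|\leq\mu\delta|u|$ and, in case $\nu>t/\omega$, also $\|w\|\leq\|u\|$. These $u$ lie in a cone that satisfies \eqref{target} with a larger $c$.
\end{Lemma}
\begin{proof}
One has $|u|\leq2|w|$ and thus $|u-w|\leq\mu\delta\sqrt\nu\|w\|$. If $\nu\leq t/\omega$, this is at most $\omega\|w\|/4$. Hence $\|w\|\leq(1+\omega)\|u\|$ in both cases. Apply Lemma~\ref{rules}(3) with $m=1$ and $\vartheta=\mu\delta\sqrt\nu$. The additive terms in the width are at most $\mu\delta\sqrt{K\nu}+5\leq c\omega\sqrt{K\nu}$.
\end{proof}

\subsection{Raising the Threshold}
New coordinates are now added to the state. A cluster that is too large to be controlled by them still loses as many degrees of freedom as there are new coordinates. This is Case 3 below, and it is the reason why $\phi$ hardly grows.

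\begin{Proposition}\label{raise}
Let $t'=t+\Delta$ with an integer $1\leq\Delta\leq t$, and suppose that $\pi(Q)=0$ whenever $n(Q)\leq t'$. Then there is a scheme with parameters $(L,t',(1+c\omega)\phi,ct\phi\Gamma)$ whose state has at most $c\phi\Delta$ additional groups. Its surcharge is
\[
\pi'(Q)=\pi(Q)+\sum_{P\text{ child of }Q,\ t<n(P)\leq t'}(t'-n(P))
\]
if $Q$ has at least two children with $n(P)>t$, and $\pi'(Q)=\pi(Q)$ otherwise.
\end{Proposition}
\begin{proof}
The words heavy and light and the load $\nu$ refer to $t$. The new load is denoted by $\nu'$.

\emph{Construction.} Let $z_Q$ have one component for each level, namely the sum of $s_P$ over the nodes $P$ of that level in the subtree of $Q$. Let $X_Q$ be the sum of $|s_P|$ over this subtree, including $Q$.

For a level $l$ and integers $\nu,m\geq0$ with $1\leq\nu+m\leq2t/\omega$, define a cone $\cZ(l,\nu,m)$ in the space of the $z_Q$ by three conditions:
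\begin{itemize}
\item The output part of level $l$ lies in $\cC_{l,\nu}$, and those of smaller levels vanish.
\item The output parts of the levels $i>l$ lie in $\cC_{i,\nu_i}$ for some $\nu_i$ with sum $m$.
\item The vector $a$ of all scalar parts obeys $\|a\|_1\leq2\sqrt{\nu+m}\,\|a\|$.
\end{itemize}
This cone is a product with first factor $\cC_{l,\nu}$, and its spread is at most $\mu$. There are at most $h^m$ choices of the $\nu_i$, and the scalar factor has width at most $c\sqrt{(\nu+m)\ln h}$. By Lemma~\ref{rules} and \eqref{standing},
\[
W(\cZ(l,\nu,m))+c_0\theta\leq(1+c_2\omega)\sqrt{K\phi(\nu+m)} .
\]
Let $b$ be the least integer with $(1-\omega)^2b>(1+c_2\omega)^2K\phi\Delta$. Then $b+1\leq(1+c\omega)K\phi\Delta$. Fix $G$ with $b$ rows that satisfies Lemma~\ref{gauss} for all these cones. Let $\Phi z\in\R^{b+1}$ consist of $b^{-1/2}Gz$ and the sum of the scalar parts of $z$. Then $|\Phi z|\leq\mu|z|$. Set
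\[
p'_Q:=\delta^{-2}(p_Q,\Phi z_Q),\qquad\lambda_l':=\delta^{-2}\lambda_l,\qquad
u'_Q:=\big(s_Q,(\delta\Phi z_P)_{P\text{ child of }Q}\big),\qquad q'_Q:=2a_Q .
\]
The components $\delta\Phi z_P$ are called slots and are indexed by $[B]^L$. One has $Y'_Q=\delta^{-2}(Y_Q+|\Phi z_Q|)$. By \eqref{prepared}, condition (A) holds up to a factor $\delta^{-4}$, which a final damping removes.

It remains to prove (B). Let $|u'_Q|+|q'_Q|>Y'_Q$. Since $|q'_Q|\leq2|u'_Q|$ and $|u'_Q|\leq X_Q$, one gets
\begin{equation}\label{active}
Y_Q+|\Phi z_Q|<3\delta^2|u'_Q|\leq3\delta^2X_Q .
\end{equation}
Summing \eqref{prepared} over the subtree of any node $Q_0$ gives
\begin{equation}\label{subtree}
\sum_{P\text{ in the subtree of }Q_0}|s_P-\hat s_P|\leq2Y_{Q_0}+3\delta^2X_{Q_0} .
\end{equation}
In particular $X_P\leq3Y_P$ for light $P$. By \eqref{active}, $Q$ is therefore heavy. Let $l$ be its level, $\nu$ its load and $k$ the number of its heavy children.

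\emph{Terminal nodes.} Call $Q$ terminal if $k\leq1$ and no child has $n(P)>t'$. Since $t'\leq2t$, the heavy nodes below a terminal $Q$ form a path. They carry no surcharge, so their loads telescope to $m:=n(P)-t\leq\Delta$, where $P$ is the heavy child. If $k=0$, set $m:=0$. The following claim is shown next.
\begin{equation}\label{claim}
\parbox{0.85\textwidth}{If $Q$ is terminal and $\nu+m\leq2t/\omega$, then some non-zero $z\in\cZ(l,\nu,m)$ has first component $\hat u_Q$ and obeys $\|Gz\|\leq\omega\sqrt b\|z\|$.}
\end{equation}
Form $\hat z$ like $z_Q$, but from the $\hat s_P$. At most one of these is non-zero on each level. By \eqref{active} and \eqref{subtree}, $|z_Q-\hat z|\leq9\delta^2X_Q$ and $|\hat z|\geq(1-9\delta^2)X_Q$. The sum of the scalars of $\hat z$ is at most $12\delta^2X_Q$.

The scalars at nodes of load zero are non-negative. Decrease them, keeping them non-negative, by a total of at most $12\delta^2X_Q$ so that their sum does not exceed the $\ell_1$-norm of the other scalars. At most $\nu+m$ of the others are non-zero. The resulting vector $z$ thus lies in $\cZ(l,\nu,m)$, and $0<X_Q\leq2|z|\leq\mu\|z\|$. Finally,
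$b^{-1/2}\|Gz\|\leq|\Phi z_Q|+\mu|z-z_Q|\leq\mu\delta^2X_Q\leq\omega\|z\|$,
which proves \eqref{claim}.

If $n(Q)\leq t'$, then $Q$ is terminal with $\nu+m=n(Q)-t\leq\Delta$. By the choice of $b$, \eqref{claim} then contradicts Lemma~\ref{gauss}(1). Hence $n(Q)>t'$, as required in (B). The definition of $\pi'$ yields
\[
\nu'=\nu+m-\Delta\quad\text{if $Q$ is terminal},\qquad\nu'=\nu+(k-1)\Delta\quad\text{otherwise}.
\]

\emph{Approximation of the output.} By \eqref{prepared}, \eqref{active} and $X_P\leq3Y_P$, the slots of the light children have total norm at most $\delta|u'_Q|$. Also $|s_Q-\hat s_Q|\leq4\delta^2|u'_Q|$. The vector $z_Q$ is the sum of the $z_P$ over the children and of $s_Q$ placed on level $l$. So the sum of the heavy slots has norm at most $\mu\delta|u'_Q|$.

Obtain $w$ from $u'_Q$ by replacing $s_Q$ with $\hat s_Q$ and setting the light slots to zero. If $\nu'\leq t/\omega$ and $k\geq1$, also change one heavy slot so that the heavy slots sum to zero. Then $|u'_Q-w|\leq\mu\delta|u'_Q|$.

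If $\nu'=0$, then $k=1$ and $\nu=0$. Thus $w$ consists only of the scalar $\hat a_Q\geq0$, which gives $|u'_Q|\leq2a_Q=q'_Q$. For $\nu'\geq1$ there are three cases.

\emph{Case 1: $\nu'>t/\omega$.} Here $\|w\|\leq\|u'_Q\|$, and $w$ lies in the product of $\cC_{l,\nu}$ and a subspace of dimension $1+k(b+1)$. Since $\nu+k\Delta\leq\nu'+2\Delta\leq(1+2\omega)\nu'$, the squared width is at most $(1+c\omega)K\phi\nu'$.

\emph{Case 2: $\nu'\leq t/\omega$ and $Q$ is not terminal.} The subspace now has dimension $1+(k-1)(b+1)$, which gives the same bound.

\emph{Case 3: $\nu'\leq t/\omega$ and $Q$ is terminal.} All slots of $w$ vanish, and $\nu+m=\nu'+\Delta\leq2t/\omega$. By \eqref{claim}, $\hat u_Q$ lies in the cone of Lemma~\ref{gauss}(2). By the choice of $b$, its width is at most $(1+c_2\omega)\sqrt{K\phi\nu'}+2$.

Let $\cE$ be the union of the resulting cones for $w$, over all values of $\nu,m,k$ and all positions of the heavy slots that can occur for the given $l$ and $\nu'$. Positions matter only in Case 1 or for $k\geq2$. Then $\nu'\geq t$ and $k\leq3\nu'/t$. The logarithm of the number of cones is therefore at most
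\[
cKL\nu'/t+c\ln(2t\nu')\leq c\omega^2K\nu' .
\]
Further, $\nu\leq2t\nu'$, $k\leq3\nu'$, and a slot has at most $c\phi t$ groups. By Lemma~\ref{rules}, $\cE$ satisfies \eqref{target} for $\nu'$. Lemma~\ref{absorb} now provides the new cone $\cC'_{l,\nu'}$.
\end{proof}

\subsection{Doubling the Window}
A small load cannot pay for the $B^L$ possible positions of a heavy child. The position is therefore hidden behind a heavily weighted random image that does not depend on it.

\begin{Proposition}\label{double}
If $\pi=0$ and $2L\leq h$, there is a scheme with parameters $(2L,t,(1+c\omega)\phi,ct\phi\Gamma)$, no surcharge and the same state space.
\end{Proposition}
\begin{proof}
Set $b:=\lceil KL/\omega^2\rceil\leq c\omega Kt$. Fix $G$ with $b$ rows that satisfies Lemma~\ref{gauss} for all cones $\cC_{i,\nu}\times\R$ with $\nu<t$. Let the level $l$ of $Q$ be divisible by $2L$, and let $P$ run over its children for the old window length. Set $p'_Q:=\delta^{-4}p_Q$, $\lambda'_l:=\delta^{-4}\lambda_l$ and
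\[
u'_Q:=\Big(s_Q,\ (s_P)_P,\ \delta^{-1}b^{-1/2}G\sum_Ps_P\Big),\qquad q'_Q:=\delta^{-2}\Big(a_Q+\sum_Pa_P\Big).
\]
By \eqref{prepared}, condition (A) again holds after a final damping by $\delta^4$.

Write $X:=|s_Q|+\sum_P|s_P|$. Then $X\leq|u'_Q|\leq\delta^{-2}X/2$ and $|q'_Q|\leq\delta^{-2}X$. The hypothesis of (B) thus gives $Y_Q<2\delta^2X$, and \eqref{prepared} yields
\begin{equation}\label{merged}
|s_Q-\hat s_Q|+\sum_P|s_P-\hat s_P|\leq5\delta^2X .
\end{equation}
Some truncation is therefore non-zero, so $Q$ is heavy. Let $\nu_0$ be its old load and $\nu_1,\dots,\nu_k$ the loads of its heavy children. The new load is $\nu'=\nu_0+\dots+\nu_k$. If $\nu'=0$, all truncations are non-negative scalars, and \eqref{merged} gives $q'_Q\geq\delta^{-2}X/2\geq|u'_Q|$.

\emph{Case 1: $\nu'\geq t$.} Obtain $w$ by truncating $s_Q$ and all $s_P$ in the first two components of $u'_Q$. Then $\|w\|\leq\|u'_Q\|$ and $k\leq2\nu'/t$. The vector $w$ lies in a product of squared width at most $K\phi\nu'+k+1+b\leq(1+c\omega)K\phi\nu'$. The logarithm of the number of choices for the positions and loads is at most $cKL\nu'/t+c\nu'\leq c\omega^2K\nu'$.

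\emph{Case 2: $1\leq\nu'<t$.} Now $k\leq1$. Set $\nu_1:=0$ if $k=0$. Obtain $w$ by truncating in all three components, so that $|u'_Q-w|\leq\mu\delta|u'_Q|$. Let $U:=W(\cC_{l+L,\nu_1}\times\R)+c_0\theta$. By Lemma~\ref{gauss}(3), for fixed loads and a fixed position of the heavy child, $w$ lies in a cone of width at most
\[
\big(K\phi\nu_0+1+U^2\big)^{1/2}\leq(1+c\omega)\sqrt{K\phi\nu'} .
\]
If $U>\sqrt b/2$, the union over the $B^L$ positions adds at most $c\sqrt{KL}\leq c\omega U$ to the width. If $U\leq\sqrt b/2$, Lemma~\ref{gauss}(1) gives $\|b^{-1/2}G\hat s_P\|\geq\|\hat s_P\|/2$ for the heavy child, and hence $|\hat s_P|\leq\mu\delta|u'_Q|$. In that case set the second component of $w$ to zero. This keeps the error bound and places $w$ in a subcone that does not depend on the position. There are $\nu'+1$ choices for the loads.

In both cases the squared spread is at most $\Gamma^2\nu'+k+2+\lceil b/K\rceil$. So the union $\cE$ of the cones satisfies \eqref{target} for $\nu'$, and Lemma~\ref{absorb} completes the proof.
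\end{proof}

\section{Order of the Complexity Constant}
\begin{Theorem}[Matrices with Optimal Exponent]\label{main}
There is an absolute constant $c_*$ with the following property. If $N\geq16S$ and
\begin{equation}\label{range}
M\geq c_*S\big(\ln\ln(N/S)\big)^9,
\end{equation}
then some $A\in\R^{M\times N}$ with columns of Euclidean norm at most one obeys
\begin{equation}\label{final}
\|v\|_1\leq c\,e^{c\Xi}\big(\sqrt S\,\|Av\|+\sigma_S(v^-)\big)\quad\text{for all }v\in\R^N .
\end{equation}
In particular, \eqref{guarantee} holds.
\end{Theorem}
\begin{proof}
Set $K:=\lfloor M/(c_3S)\rfloor$ with a large constant $c_3$. Let $h=2^J$ be the least power of two with $h\geq\max\{2,20K^{-1}\ln(N/S)\}$. If $c_*$ is large, then $K\geq40$, $h\leq\ln(N/S)$ and $K\geq J^9$. Moreover,
\[
h\leq2+c\Xi,\qquad B^h\geq e^{Kh/10}\geq h^2N/S .
\]

\emph{Schedule.} Start from Proposition~\ref{initial} and perform rounds $j=1,\dots,2J$ with $\omega=j^{-4}/2$. Round $j$ begins with a threshold $t_0$ and no surcharge. It raises the threshold to $t_1=\lceil3t_0/2\rceil$ by at most $j^2$ applications of Proposition~\ref{raise} with $\Delta\leq\lceil t_0/j^2\rceil$. A node with positive surcharge has two children with $n(P)>t_0$. Hence $n(Q)\geq2t_0+2\geq4t_1/3$, and the hypothesis of that proposition holds throughout the round.

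The surcharge is then removed. If $Q$ has $m$ children with $t_0<n(P)\leq t_1$, then $\pi(Q)\leq mt_0/j^2$. If $\pi(Q)>0$, the load without surcharge is at least $mt_0/4$. Indeed, it is at least $mt_0$ if $Q$ has a heavy child, and it equals $n(Q)-t_1\geq n(Q)/4$ otherwise. It is thus enough to replace $\cC_{l,\nu}$ by the union of the $\cC_{l,\nu''}$ with $\nu\leq\nu''\leq(1+4/j^2)\nu$. This multiplies $\phi$ by at most $(1+4/j^2)(1+c\omega)$ and $\Gamma$ by at most $3$. If $j$ is even, the round ends with Proposition~\ref{double}.

In round $j$ one has $(3/2)^{j-1}\leq t\leq2^j$ and $2^{j/2-1}\leq L\leq2^{j/2}$. Together with $K\geq J^9$ this gives \eqref{standing}. At most $cj^3$ steps have been made, and each raises the logarithm of the number of output groups by at most $c(KL+t\phi)$. So this number is at most $e^{\mu K}$.

Round $j$ multiplies $\phi$ by at most $\exp(c/j^2)$. Hence
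\[
\phi\leq c,\qquad\ln\Gamma\leq cj^4,\qquad\ln(1/\delta)\leq cj^4,
\]
and the state has at most $ct$ groups.

Each step multiplies the existing state coordinates of a leaf by at least $\delta^{8h/L}$. Since $\sum_jj^62^{-j/2}<\infty$, every leaf $x$ obeys
\begin{equation}\label{leaf}
Y_x\geq e^{-ch}|v_x|
\end{equation}
at all times. Each step also multiplies the upper bounds for the linear maps and for the $\lambda_l$ by at most $h\delta^{-c}$. Since $J^7\leq ch$,
\begin{equation}\label{upper}
|p_Q|,\ |u_Q|,\ |q_Q|\leq e^{ch}\big\|v|_Q\big\|_1,\qquad\lambda_l\leq e^{ch}.
\end{equation}

In what follows, $[N]$ is identified with a set of leaves and $v$ is extended by zero. The set $T$ indexes $S$ largest entries of $v^-$.

\emph{Case 1: some round ends with $t\geq2S$.} Stop after the first such round. Then $t\leq4S$ and $S\leq h^2$, so one tree has at least $N$ leaves. All nodes are light. By (A) and (B), the sum of the $Y_P$ at most doubles from one level to the next. For the root $Q$, \eqref{leaf} and \eqref{upper} give
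\[
\|v\|_1\leq e^{ch}Y_Q\leq e^{ch}\big(\sqrt S\|p_Q\|+\sigma_S(v^-)\big).
\]
Set $Av:=p_Q$. This uses at most $cKS\leq M$ rows, and zero rows are added.

\emph{Case 2: all rounds end with $t<2S$.} Then finally $L=h$. Take $m:=\lceil S/t\rceil\leq3S/t$ copies of the tree, which together have at least $N$ leaves. Prepare the last scheme as for a further step. With $Q$ running over the roots, set
\[
z:=(\delta^{-1}p_Q,s_Q)_Q,\qquad\hat z:=(\delta^{-1}p_Q,\hat s_Q)_Q,\qquad E:=\lambda_0\sigma_S(v^-).
\]
Then $\sum_QY_Q\leq\delta|z|+E$. By \eqref{prepared} and \eqref{leaf},
\begin{equation}\label{control}
\|v\|_1\leq e^{ch}(|z|+E).
\end{equation}

Suppose that $E\leq\delta|z|$. Then $|z-\hat z|\leq3\delta|z|$ and $\|\hat z\|\leq\|z\|$. The loads of the heavy roots sum to at most $2S$. Hence $\hat z$ lies in a fixed union of at most $2^{2S+m}$ products. Each has squared width at most $2K\phi S+cmKt\leq cKS$ and spread at most $\mu\sqrt S$. Apply Lemma~\ref{rules}(3) with this $m$, with $\ell=\mu K$ and with $\vartheta=\mu\delta\sqrt S$. It places $z$ in a fixed cone of width at most $c\sqrt{KS}$ and spread at most $\mu\sqrt S$.

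If $c_3$ is large, Lemma~\ref{gauss} yields a matrix $G$ with $M$ rows such that $\|Gz\|\geq\sqrt M\|z\|/2$ on this cone and $\|Gz\|\leq\mu\sqrt M|z|$ everywhere. Set $Av:=M^{-1/2}Gz$. Whether or not $E\leq\delta|z|$, one gets
$|z|\leq\mu\sqrt S\|Av\|+E/\delta$.
By \eqref{control} and \eqref{upper}, $\|v\|_1\leq e^{ch}(\sqrt S\|Av\|+\sigma_S(v^-))$.

In both cases the columns have norm at most $e^{ch}$ by \eqref{upper}. Dividing $A$ by this number proves \eqref{final}. For \eqref{guarantee} take $v=x^\#-x$. Then $v^-\leq x$ entrywise, and $\|Av\|\leq2\|y-Ax\|$ because $x$ is feasible.
\end{proof}

The converse bounds in the next theorem are the packing arguments of \cite[Theorem~5.2]{ZJ} and \cite[Theorem~1.5]{BBKP}. They are repeated in the present normalization.

\begin{Theorem}\label{order}
Let $N\geq16S$ and let $M$ satisfy \eqref{range}. Then
\begin{gather*}
c^{-1}e^{-c\Xi}\leq\sup_{\|\cdot\|_R}\tau_\kappa(\|\cdot\|_R)\leq3e^{-\Xi/4},\qquad
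c^{-1}e^{-c\Xi}\leq\sqrt S\,\tau_\kappa(\|\cdot\|_2)\leq3e^{-\Xi/4},\\
\tfrac13e^{\Xi/4}-1\leq\inf_{A\in\R^{M\times N}}\beta(A)\leq c\,e^{c\Xi}.
\end{gather*}
The three bounds that contain $\Xi/4$ hold for every $M$.
\end{Theorem}
\begin{proof}
For $v\in F-C$ one has $\sigma_S(v^-)=0$, so \eqref{final} gives the lower bound for the Euclidean norm. By \eqref{guarantee} the same matrix has $\beta(A)\leq ce^{c\Xi}$. Theorem~\ref{equiv} then gives the lower bound for the best norm.

Conversely, let $\kappa(A)\leq1$ and $\tau:=\tau(A)>0$. By \cite[Lemma~10.12]{FR} there are at least $(N/(4S))^{S/2}$ subsets of $[N]$ of size $S$ whose pairwise intersections have fewer than $S/2$ elements. On each of them choose a sign vector $x$ with $\|Ax\|_R\leq r$. One can take $r=S$ for any norm, and $r=\sqrt S$ for the Euclidean norm by averaging over the signs. In particular $\tau S\leq r$.

The difference of two such vectors has $\ell_1$-norm above $S$ and at most $2S$ non-zero entries. So it or its negative lies in $F-C$, and the images are $\tau S$-separated. Comparing volumes gives
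\[
(N/S)^{S/4}\leq\Big(\frac N{4S}\Big)^{S/2}\leq\Big(1+\frac{2r}{\tau S}\Big)^M\leq\Big(\frac{3r}{\tau S}\Big)^M .
\]
This proves both upper bounds on the complexity constant. The lower bound on $\beta(A)$ follows from Theorem~\ref{equiv}.
\end{proof}

\begin{Remark}
Let $N\geq16S$, and let $D$ exceed a large absolute constant with $\ln D\leq\ln(N/S)/(\ln\ln(N/S))^9$. By Theorem~\ref{order}, the least number of rows of a matrix with $\rho(A)\leq D$ is of the exact order
\[
\frac{S\ln(N/S)}{\ln D},
\]
and the same is true for $\beta(A)\leq D$. Rescaling the columns in Theorem~\ref{main} to unit length does not decrease $\tau$. By \cite[Lemma~1]{BBKP}, they then form an embedding for top-$S$ retrieval with margin at least $c^{-1}S^{-1/2}e^{-c\Xi}$.
\end{Remark}

The matrices of Theorem~\ref{main} are not explicit, and no attempt was made to optimize the constants or the power $9$. Condition \eqref{range} enters through the first inequality of \eqref{standing}. It pays for the levels at which light nodes leave a heavy path and for the additive errors in the widths. Whether the complexity constant still has the order $e^{-\Theta(\Xi)}$ when $M$ is a fixed large multiple of $S$ is not decided here.

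\end{document}
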